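# An Envelope Criterion for Entropy-Free Gaussian and Bootstrap Approximations of Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask when an empirical process is close to a Gaussian process if nothing is assumed about the entropy of its index class. Giessing (2023) proposed that a moment condition on the envelope suffices. For a single class this is false. We prove that it becomes true when the condition is imposed on all classes in a linear space of functions. Let $\delta$ be the largest ratio, over these classes, of the size of the biggest summand to the Gaussian width. Then one coupling approximates the empirical process on every class with relative error $\delta$, up to logarithms of the sample size and the dimension. Conversely, no such approximation is possible unless $\delta$ is bounded. There are no further distributional assumptions, and the dimension may far exceed the sample size. The main new tool is a Bernstein inequality in the convex order, which separates the covariance of a sub-Gaussian sum from the variance proxy of its summands in every norm. We apply the results to the Gaussian bootstrap, to data with exponential-type tails, and to covariance matrices under arbitrary norms.

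## 1 Introduction

### 1.1 Gaussian approximation without entropy conditions

Let $X_1,\dots,X_n$ be independent with common law $P$, and let $\mathcal F\subset L_2(P)$. We compare the empirical process
$$\mathbb G_n(f)=n^{-1/2}\sum_{i=1}^n\big(f(X_i)-Pf\big),\qquad f\in\mathcal F,$$
with the centered Gaussian process $G_P$ that has the same covariance. Both $P$ and $\mathcal F$ may depend on $n$. We write $\|\cdot\|_{\mathcal F}$ for the supremum norm over $\mathcal F$.

Since Chernozhukov et al. (2014a), the distance between the laws of $\|\mathbb G_n\|_{\mathcal F}$ and $\|G_P\|_{\mathcal F}$ has usually been bounded through the metric entropy of $\mathcal F$. Without sparsity, the entropy is typically proportional to the dimension, so these bounds say nothing once the dimension exceeds $n$. Giessing (2023) set out to use only the envelope of $\mathcal F$ and the mean and variance of $\|G_P\|_{\mathcal F}$. This program meets two obstacles.

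- *The envelope of one class carries too little information.* Appendix A gives classes with envelope one for which $\|G_P\|_{\mathcal F}$ has mean and variance of order one, and yet Gaussian approximation fails. In particular, Proposition 1 of Giessing (2023) does not hold as stated.
- *Euclidean moments are too large.* One can instead couple the whole coefficient vector in the $d$-dimensional span of $\mathcal F$. The known couplings for general distributions use Euclidean moments of a summand and need $n\gg d$.

We show that envelopes are nevertheless the right quantities, provided that one looks at all classes $\mathcal G$ in the span of the centered functions. With $F_{\mathcal G}=\sup_{g\in\mathcal G}|g|$, put
$$\delta_n^2=\sup_{\mathcal G}\ \frac{\mathrm E\max_{i\le n}F_{\mathcal G}(X_i)^2}{n\,\mathrm E\|G_P\|_{\mathcal G}^2}.$$
In dimension one, $\delta_n\to0$ is Lindeberg's condition. Our main result is that, in any dimension, one coupling satisfies
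$$\mathrm E\|\mathbb G_n-G_P\|_{\mathcal G}\le \operatorname{polylog}(nd)\ \delta_n\ \mathrm E\|G_P\|_{\mathcal G}\qquad\text{for every }\mathcal G.$$
Thus, up to logarithms, Gaussian approximation can fail on one class only if a single observation is non-negligible on some class.

### 1.2 Contributions and overview

Section 2 treats independent, not necessarily identically distributed, random vectors. It contains the envelope criterion (Theorem 1) and the Bernstein inequality on which it rests (Theorem 2).

Section 3 passes to empirical processes with possibly infinite-dimensional span (Theorem 4) and to the bootstrap (Theorem 5).

Section 4 evaluates the criterion in two models. For sub-exponential vectors, about $\sqrt d$ observations suffice for all norms at once. For $k\times k$ sample covariance matrices, about $k$ observations suffice. Both sample sizes are optimal up to logarithms. The appendices contain the counterexamples, the results we quote, and the proofs.

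## 2 Entropy-free results for sums of independent random vectors

### 2.1 Three basic results

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary seminorm on $\mathbb R^d$, and
$$\ell=\log(en),\qquad L=\log(end).$$
Let $Z_A\sim N(0,A)$, $Z=Z_I$, and $w_A=(\mathrm E\|Z_A\|^2)^{1/2}$. The Gaussian width $w_A$ depends on the seminorm and is comparable to $\mathrm E\|Z_A\|$.

In this section $X_1,\dots,X_n\in\mathbb R^d$ are independent, centered and square integrable. We set $S=\sum_iX_i$ and assume $\Sigma=\operatorname{Cov}(S)\ne0$. The *envelope ratio* and the *coupling error* are
$$\delta=\sup_{\|\cdot\|}\frac{(\mathrm E\max_i\|X_i\|^2)^{1/2}}{w_\Sigma},\qquad 
\varepsilon=\inf_{\text{couplings}}\ \sup_{\|\cdot\|}\frac{(\mathrm E\|S-Z_\Sigma\|^2)^{1/2}}{w_\Sigma}.$$
The suprema run over all seminorms with $w_\Sigma>0$. The coupling is chosen before the seminorm.

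**Theorem 1 (Envelope criterion).** *For all $n,d\ge1$,*
$$\frac\delta4-1\ \le\ \varepsilon\ \le\ C\,\ell^5L\,\delta .$$

**Remark 1 (Sharpness).** A relative error of at most one requires $\delta\le8$, and it is guaranteed if $\delta\le c/(\ell^5L)$. When $\delta$ decays like a power of $n$, this locates the critical sample size up to logarithms. The linear dependence on $\delta$ is optimal. For scalar Rademacher sums $\delta=n^{-1/2}$, and the lattice forces $\varepsilon\ge cn^{-1/2}$. The first example in Appendix A shows that some growth in $d$ is unavoidable.

The proof depends on an inequality of independent interest. We call $X$ *$\tau$-sub-Gaussian* if $\mathrm Ee^{\langle u,X\rangle}\le e^{\tau^2|u|^2/2}$ for all $u$. We write $X\le_{\rm cx}Y$ if $\mathrm E\phi(X)\le\mathrm E\phi(Y)$ for all convex $\phi:\mathbb R^d\to\mathbb R$.

**Theorem 2 (Bernstein inequality in the convex order).** *Suppose that each $X_i$ is $\tau$-sub-Gaussian. Let $\mathcal E$ be a standard exponential variable independent of $Z$. Then*
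$$S\ \le_{\rm cx}\ C\ell\,\Big(\Sigma+\tau^2\big(\log(ed)+\mathcal E\big)I\Big)^{1/2}Z .$$
*In particular, for every seminorm,*
$$(\mathrm E\|S\|^2)^{1/2}\le C\ell\,\big(w_\Sigma+\tau\sqrt{\log(ed)}\,w_I\big).$$

The variance proxy of $S$ can be as large as $n\tau^2$. In Theorem 2 only the covariances add up, and the proxy is paid once, up to logarithms.

The third result allows the envelopes to be controlled by a Gaussian vector unrelated to $\Sigma$. It requires no lower bound on any variance.

**Corollary 3 (Arbitrary covariance).** *Suppose that $\mathrm E\max_i\|X_i\|^2\le w_Q^2$ for every seminorm. For each integer $1\le m\le n$ there is a coupling such that, for every seminorm,*
$$(\mathrm E\|S-Z_\Sigma\|^2)^{1/2}\le C\ell^6L\,\big(m^{-1/2}w_\Sigma+m^{1/2}w_Q\big).$$
*For a given seminorm, a suitable $m$ yields the bound $C\ell^6L(\sqrt{w_\Sigma w_Q}+w_Q)$.*

### 2.2 Relation to previous work

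- *On the dependence on the dimension.* Zhai (2018), Eldan et al. (2020), Bonis (2020) and Fang et al. (2026) give Euclidean couplings under boundedness or moment assumptions. Ling (2026) proves the third-moment Ber–Esseen inequality for convex sets with an absolute constant. For isotropic data these general bounds require at least $n\gg d$. Better Euclidean rates are known under a Poincaré inequality (Courtade et al., 2019). The preprint arXiv:2612.43060 obtains a convex-order comparison and a single Gaussian coupling in a convex-geometric setting. Theorem 1 applies to every square-integrable law and every norm, and it has a converse.

- *On Bernstein inequalities.* Van Handel (2025) strengthened Talagrand's sub-Gaussian comparison theorem to the convex order. Applied to $S$, his theorem gives $S\le_{\rm cx}C\sqrt n\,\tau Z$, which ignores $\Sigma$. Generic chaining separates variance from tails at the price of a $\gamma_1$-functional (Talagrand, 2021). Matrix Bernstein inequalities do so for the spectral norm (Tropp, 2012). We know of no earlier bound that uses two Gaussian widths and holds in every norm.

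- *On the proofs.* We build on the log-concave martingale coupling of Hua et al. (2026). Lemma C.3 combines their construction with the averaging of quadratic variations from Eldan et al. (2020). The minimax argument in Lemma C.2 adapts one of Dadush et al. (2019). The principal new idea is to represent each summand by a random contraction that preserves the Gaussian measure, and then to compose the contractions. One Gaussian vector then serves all summands.

## 3 Approximation results for empirical processes

### 3.1 Notation and definitions

We return to i.i.d. observations. Let $\mathcal F\subset L_2(P)$ be countable and, without loss of generality, centered. Let $\mathcal V\neq\{0\}$ be its closed linear span. For countable $\mathcal G\subset\mathcal V$, put $w(\mathcal G)=(\mathrm E\|G_P\|_{\mathcal G}^2)^{1/2}$, and assume $w(\mathcal F)<\infty$. Define $\delta_n$ as in Section 1.1, with the supremum over finite $\mathcal G\subset\mathcal V$.

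Let $\Pi$ be the orthogonal projection onto any $m$-dimensional subspace of $\mathcal V$, and let $\mathcal F^\perp=\{f-\Pi f:f\in\mathcal F\}$. Set
$$e_n=\ell^5\,\delta_n\,\big\{\log(enm)\,w(\mathcal F)+\sqrt n\,w(\mathcal F^\perp)\big\}.$$

### 3.2 Gaussian approximation

**Theorem 4 (Gaussian approximation).** *There is a coupling of the sample with a version of $G_P$ such that*
$$\big(\mathrm E\|\mathbb G_n-G_P\|_{\mathcal F}^2\big)^{1/2}\le Ce_n .$$

If $\mathcal V$ is finite dimensional, take $\Pi$ to be the identity. Otherwise, $\Pi$ can be a truncation of the Karhunen–Loève expansion of $G_P$. If the truncation error decays like any power of $m$, then $m$ can be polynomial in $n$, and no dimension remains in the bound.

**Remark 2 (Third moments of envelopes).** If $\|F_{\mathcal G}\|_{L_q(P)}\le\kappa\,w(\mathcal G)$ for some $q\ge2$ and all finite $\mathcal G\subset\mathcal V$, then $\delta_n\le\kappa n^{1/q-1/2}$. For $q=3$ this is the rate $n^{-1/6}$ proposed by Giessing (2023).

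**Remark 3 (The strong variance).** Standardize both suprema by the mean and variance of $\|G_P\|_{\mathcal F}$. Their quadratic Wasserstein distance is then at most $Ce_n/\sqrt{\operatorname{Var}\|G_P\|_{\mathcal F}}$.

### 3.3 Gaussian process bootstrap

Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data, and let $P_n$ be the empirical measure. Put
$$\mathbb G_n^*(f)=n^{-1/2}\sum_i\xi_i\big(f(X_i)-P_nf\big).$$
Given the data, this is the Gaussian process with the sample covariance function. Define
$$\zeta(t)=\sup_s\mathrm P\{s\le\|G_P\|_{\mathcal F}\le s+t\},\qquad r_n=\inf_{t>0}\big\{\zeta(t)+\ell e_n^2/t^2\big\}.$$

**Theorem 5 (Kolmogorov distance and bootstrap).** *We have*
$$\sup_s\big|\mathrm P\{\|\mathbb G_n\|_{\mathcal F}\le s\}-\mathrm P\{\|G_P\|_{\mathcal F}\le s\}\big|\le Cr_n,$$
$$\mathrm E\sup_s\big|\mathrm P\{\|\mathbb G_n^*\|_{\mathcal F}\le s\mid X_1,\dots,X_n\}-\mathrm P\{\|\mathbb G_n\|_{\mathcal F}\le s\}\big|\le Cr_n^{1/3}.$$

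The sample covariance has rank less than $n$, while $\mathcal V$ may have much larger dimension. For classes with unit variances, $\zeta(t)\le Ct\,w(\mathcal F)$ by Chernozhukov et al. (2014b). The bootstrap is then consistent whenever $\sqrt\ell\,e_nw(\mathcal F)\to0$.

### 3.4 Relation to previous work

- *Entropy conditions.* For $p$ standardized functions bounded by $B$, Chernozhukov et al. (2026) prove the sharp Kolmogorov bound $CBn^{-1/2}\log(ep)\,\mathrm E\|G_P\|_{\mathcal F}$; see also Lopes and Masini (2026). These results assume nothing about the span, and ours do not contain them. Discretizing a $d$-dimensional class, however, typically gives $\log p\asymp d$. In Theorems 4 and 5 the number of functions plays no role.

- *Anti-concentration.* We retain $\zeta$ because it cannot be bounded by $Ct/\sqrt{\operatorname{Var}\|G_P\|_{\mathcal F}}$ in general. The first example in Appendix A rules out this inequality, which is used in Giessing (2023).

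## 4 Applications

For i.i.d. copies of a centered vector $X\in\mathbb R^d$, let $\delta_n$ and $\varepsilon_n$ be the quantities of Theorem 1 for the summands $X_i/\sqrt n$. Both are invariant under invertible linear maps, so isotropy is only a normalization.

### 4.1 Mean vectors with exponential-type tails

**Proposition 6.** *Let $X$ be centered and isotropic, and let $0<\alpha\le2$. Suppose that $\|\langle u,X\rangle\|_{L_q}\le Kq^{1/\alpha}|u|$ for all $u$ and $q\ge2$. Then*
$$\delta_n\le C_\alpha KL^{1/\alpha}\sqrt{\frac{d^{1-\alpha/2}}n},\qquad \varepsilon_n\le C_\alpha KL^{6+1/\alpha}\sqrt{\frac{d^{1-\alpha/2}}n}.$$
*If $\alpha=2/p$ and $d=k^p$ for integers $p,k\geq 1$, there is such a vector with $K=1$ and $\varepsilon_n\ge c_\alpha\sqrt{d^{1-\alpha/2}/n}-1$.*

The required sample size is therefore polylogarithmic in $d$ for sub-Gaussian data. It is about $\sqrt d$ for sub-exponential data, and it approaches $d$ as the tails become heavier. No independence between coordinates is assumed.

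**Remark 4 (Log-concave data).** The criterion also detects structure that the marginal tails miss. For isotropic log-concave $X$, one has $\mathrm E\|X\|\le C\log(ed)\,w_I$ by Eldan and Lehec (2014) and Klartag (2023). Borell's moment inequality then gives $\delta_n\le CL^2/\sqrt n$.

### 4.2 Covariance matrices under arbitrary norms

Let $Y\in\mathbb R^k$ satisfy $\mathrm EYY^\top=I$ and $\|\langle u,Y\rangle\|_{L_q}\le K\sqrt q\,|u|$ for $q\ge2$. Regard $X=YY^\top-I$ as a vector in the space of symmetric matrices with the Frobenius inner product.

**Proposition 7.** *The summands $X_i/\sqrt n$ satisfy the hypothesis of Corollary 3 with $Q=CK^4L^2(k/n)\,\mathrm{Id}$. If also $\operatorname{Var}(Y^\top AY)\ge\kappa^2|A|^2$ for all symmetric $A$, then*
$$\varepsilon_n\le CK^2\kappa^{-1}L^7\sqrt{k/n}.$$
*For Gaussian $Y$, $\varepsilon_n\ge c\sqrt{k/n}-1$.*

The same coupling serves the spectral, nuclear, cut and sparse spectral norms. It needs about $k$ observations, although the space has dimension $k(k+1)/2$.

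## 5 Conclusion

We have shown that Gaussian approximation over all classes in a linear space is governed by their envelopes and Gaussian widths. Three questions remain open.

- *The logarithms.* We have not optimized the factor $\ell^5L$, and Theorem 1 does not decide the range $c/(\ell^5L)\le\delta\le8$.
- *The rate for arbitrary covariance.* We do not know whether $\sqrt{w_\Sigma w_Q}$ can be deleted from Corollary 3. By Theorem 1 it can when $Q$ is proportional to $\Sigma$.
- *The bootstrap rate.* The exponent $1/3$ in Theorem 5 comes from a second-moment argument, and we do not claim that it is sharp.

## Appendix A. Two toy examples

Let $\epsilon_0,\epsilon_1,\dots$ be independent random signs, let $g\sim N(0,1)$, and write $S_n=n^{-1/2}\sum_iX_i$.

First take $X=(\epsilon_0,\epsilon_1/\sqrt{2\log d},\dots,\epsilon_d/\sqrt{2\log d})$, so that $\|X\|_\infty=1$. Fix $n$ and let $d\to\infty$. The last $d$ coordinates of $S_n$ are at most $\sqrt{n/(2\log d)}$ in absolute value, whereas $\|Z_\Sigma\|_\infty\to|g|\vee1$ in $L_2$. At the point $1/2$, the two distribution functions therefore differ in the limit by at least $1/4$, for all large $n$. Proposition 1 of Giessing (2023), with $M=1$, would give $O(n^{-1/6})$.

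Here $\delta_n\le C\sqrt{\ell/n}$ uniformly in $d$, by Lemmas B.1 and B.2. Hence Theorem 1 must depend on $d$. Moreover, $|g|\vee1$ has both an atom and positive variance, which proves the assertion about $\zeta$ in Section 3.4.

Second, the envelope of one class is insufficient even when the span has polynomial dimension. Let $d=n^3$ and $X=(\epsilon_0,\epsilon_1e_J)$, where $e_J$ is an independent, uniformly chosen coordinate vector in $\mathbb R^d$. Put
$$\|(t,x)\|=|t|\vee\max_{\#H\le n}\Big(\sum_{j\in H}x_j^2\Big)^{1/2}.$$
Again $\|X\|=1$. With probability tending to one, $J_1,\dots,J_n$ are distinct, so $\|S_n\|$ converges in law to $|g|\vee1$. The second term of $\|Z_\Sigma\|$ is $O(\sqrt{\log n}/n)$ in $L_2$, so $\|Z_\Sigma\|\to|g|$. The envelope ratio detects this failure. The seminorm given by the second term alone shows that $\delta_n\ge c\sqrt{n/\log n}$.

## Appendix B. Auxiliary results

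We use the following standard properties of the convex order. It is preserved by independent sums. If $Y_1,\dots,Y_r\le_{\rm cx}\Xi$, with arbitrary dependence, then $\sum_jY_j\le_{\rm cx}r\Xi$. If $Y\le_{\rm cx}\Xi$, there is a coupling with $\mathrm E[\Xi\mid Y]=Y$ (Strassen, 1965).

**Lemma B.1 (Gaussian facts; Ledoux and Talagrand, 1991, Chapter 3).** *If $A\preceq B$, then $Z_A\le_{\rm cx}Z_B$. Every seminorm satisfies $\|x\|\le|x|w_I$ and $(\mathrm E\|Z\|^q)^{1/q}\le C\sqrt q\,w_I$ for $q\ge2$. If $\mathrm P\{\|Z\|\le1\}\ge1/2$, then $w_I\le C$.*

Taking $q=2\ell$ shows that $Y_1,\dots,Y_n\le_{\rm cx}\tau Z$ implies $\mathrm E\max_i\|Y_i\|^2\le C\ell\tau^2w_I^2$.

**Lemma B.2 (van Handel, 2025, Theorem 1.1).** *There is an absolute constant $c_0$ such that every $\tau$-sub-Gaussian $X$ satisfies $X\le_{\rm cx}c_0\tau Z$.*

**Lemma B.3 (Hua et al., 2026, Proposition 3.3).** *Let $X\le_{\rm cx}Z/2$ be finitely supported. For each $x$ in its support there is a positive, smooth, log-concave function $f_x$ such that*
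$$\mathrm Ef_x(Z)=1,\qquad \mathrm E[Zf_x(Z)]=x,\qquad \sum_x\mathrm P\{X=x\}f_x\equiv1.$$

**Lemma B.4 (Caffarelli, 2000).** *Let $f$ be a log-concave probability density with respect to $\gamma=N(0,I)$. The gradient of a convex function that transports $\gamma$ to $f\gamma$ is $1$-Lipschitz.*

**Lemma B.5 (Maurey–Pisier inequality; Pisier, 1986, Theorem 2.2).** *If $R:\mathbb R^d\to\mathbb R^d$ is Lipschitz and $W,W'$ are independent standard Gaussian vectors, then*
$$R(W)-\mathrm ER(W)\le_{\rm cx}\tfrac\pi2\nabla R(W)W'.$$

**Lemma B.6 (Matrix concentration; Tropp, 2012).** *Let $V$ be a sum of $k$ independent symmetric $d\times d$ matrices, each between $0$ and $I$.*

1. *For $t\ge0$, $\mathrm P\{\lambda_{\max}(V-2\mathrm EV)>\log d+t\}\le e^{-t}$.*
2. *If $\mu I\preceq\mathrm EV\preceq4\mu I$, then $\frac\mu2I\preceq V\preceq8\mu I$ with probability at least $1-2de^{-\mu/8}$.*
3. *$\mathrm E\|V-\mathrm EV\|_{op}^2\le Ck\log(ed)$.*

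Parts 2 and 3 follow from the matrix Chernoff and Hoeffding inequalities. For part 1, each summand $Y$ satisfies $\log\mathrm Ee^Y\preceq(e-1)\mathrm EY$. Lieb's theorem then gives $\mathrm E\operatorname{tr}e^{V-2\mathrm EV}\le d$, and Markov's inequality applies.

## Appendix C. Proofs of the results in Section 2

### C.1 Proof of Theorem 2

**Lemma C.1 (Contractions with prescribed means).** *Let $X\le_{\rm cx}Z/2$ be finitely supported, and let $W\sim N(0,I)$ be independent of $X$. There are $1$-Lipschitz maps $T_x$, whose Jacobians are almost everywhere symmetric and between $0$ and $I$, such that*
$$T_X(W)\sim N(0,I),\qquad \mathrm ET_x(W)=x,\qquad \mathrm E[I-\nabla T_X(W)]\preceq\operatorname{Cov}(X).$$

*Proof.* Let $T_x$ be the map of Lemma B.4 for the density $f_x$ of Lemma B.3. Only the last assertion needs an argument. By the Gaussian Poincaré inequality,
$$\operatorname{Var}\langle u,T_x(W)\rangle\le\mathrm E|\nabla T_x(W)u|^2\le\mathrm E\langle u,\nabla T_x(W)u\rangle .$$
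Average over $x$. By the law of total variance, the left side becomes $|u|^2-\operatorname{Var}\langle u,X\rangle$. ∎

*Proof of Theorem 2.* **Step 1: Reductions.** We may assume that the $X_i$ are finitely supported. Indeed, conditional expectations on finite partitions preserve the hypothesis and decrease the covariance. For $\phi\ge0$, the conclusion passes to the limit along refining partitions by martingale convergence and Fatou's lemma. A general convex $\phi$ becomes nonnegative after subtracting an affine function.

Rescale so that $\tau=1/(2c_0)$. Then $X_i\le_{\rm cx}Z/2$ by Lemma B.2. Let $T_i$ be the random map that Lemma C.1 assigns to $X_i$. Append zero summands, with $T_i$ the identity, until $n$ is a power of two.

**Step 2: Composing the contractions.** For an interval $J=\{a,\dots,b\}$, put $T_J=T_a\circ\dots\circ T_b$. In the evaluation of $T_J(W)$, the argument $W_i$ of $T_i$ is standard Gaussian and independent of $X_i$, by downward induction on $i$. Hence $T_J(W)\sim N(0,I)$, and almost surely each $T_i$ is differentiable at $W_i$. The chain rule gives
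$$\nabla T_J(W)=(I-H_a)\cdots(I-H_b),\qquad 0\preceq H_i\preceq I,\qquad \mathrm EH_i\preceq\operatorname{Cov}(X_i).$$
Let $M_J=\nabla T_J(W)-I$. We claim that
$$M_JM_J^\top\preceq4I,\qquad \mathrm EM_JM_J^\top\preceq4\sum_{i\in J}\operatorname{Cov}(X_i).\tag{1}$$

The first bound holds because $T_J$ is a contraction. For the second, fix $v$, and set $v_b=v$ and $v_{i-1}=(I-H_i)v_i$. Put
$$s=\langle v,v-v_{a-1}\rangle=\sum_{i\in J}\langle v,H_iv_i\rangle\ge0.$$
Since $|v_i|^2-|v_{i-1}|^2=\langle v_i,(2H_i-H_i^2)v_i\rangle\ge\langle v_i,H_iv_i\rangle$, we have
$$\sum_{i\in J}\langle v_i,H_iv_i\rangle\le|v|^2-|v_{a-1}|^2\le2s .$$
Cauchy–Schwarz gives $s^2\le2s\sum_i\langle v,H_iv\rangle$, so $s\le2\sum_i\langle v,H_iv\rangle$. With $U=\nabla T_J(W)$, we have $v_{a-1}=Uv$ and $UU^\top\preceq I$. Therefore
$$M_JM_J^\top\preceq2I-U-U^\top\preceq4\sum_{i\in J}H_i .$$
This proves (1).

**Step 3: A dyadic decomposition.** Let $m_J=\mathrm E[T_J(W)\mid X_1,\dots,X_n]$. This vector depends only on $(X_i)_{i\in J}$. We have $m_{\{i\}}=X_i$, and $m_J\le_{\rm cx}Z$ by Jensen's inequality. For a dyadic interval $J$ with left half $J'$ and right half $J''$, put $b_J=m_J-m_{J'}-m_{J''}$. Telescoping yields
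$$S=m_{\{1,\dots,n\}}-\sum_{h=1}^{\log_2n}\ \sum_{\#J=2^h}b_J ,\tag{2}$$
where the inner sum is over dyadic intervals.

Define $R(y)=T_{J'}(y)-y-m_{J'}$. Then
$$b_J=\mathrm E\big[R(T_{J''}(W))\mid X_1,\dots,X_n\big].$$
Conditionally on $(X_i)_{i\in J'}$, the map $R$ is Lipschitz with Gaussian mean zero, and $T_{J''}(W)$ is standard Gaussian. Jensen's inequality and Lemma B.5 therefore give
$$b_J\le_{\rm cx}\tfrac\pi2M_{J'}W'.$$

**Step 4: Summing one level.** For fixed $h$, the vectors $b_J$ are independent. Hence
$$\sum_{\#J=2^h}b_J\le_{\rm cx}\pi V^{1/2}Z,\qquad V=\frac14\sum_{\#J=2^h}M_{J'}M_{J'}^\top,$$
where the matrices $M_{J'}$ are now taken independent of each other and of $Z$. By (1), the summands of $V$ lie between $0$ and $I$, and $\mathrm EV\preceq\Sigma$. By Lemma B.6(1), $V\preceq2\Sigma+\eta I$ for some $\eta\ge0$ that is stochastically smaller than $\log d+\mathcal E$.

By Lemma B.1, the sum over each level is thus dominated in the convex order by
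$$\Xi=\pi\big(2\Sigma+(\log(ed)+\mathcal E)I\big)^{1/2}Z .$$
Since $\Xi$ is symmetric, it also dominates the negative of each such sum. It dominates $m_{\{1,\dots,n\}}$ as well. Now (2) gives $S\le_{\rm cx}(1+\log_2n)\Xi$, and we undo the scaling. The second assertion follows by taking $\phi=\|\cdot\|^2$. ∎

### C.2 Proof of Theorem 1

After restricting to the range of $\Sigma$ and changing coordinates, assume $\Sigma=I$. Write $w=w_I$. The seminorm $|x_1|$ shows that $\delta\ge n^{-1/2}$. For random vectors $U,U'$, let
$$D(U,U')=\inf_{\text{couplings}}\ \sup_{\|\cdot\|}\ (\mathrm E\|U-U'\|^2)^{1/2}/w .$$
By the gluing lemma, $D$ satisfies the triangle inequality. It does not increase when the same independent vector is added to both arguments. By Lemma B.1, $D(U,U')\le(\mathrm E|U-U'|^2)^{1/2}$ for any coupling.

The first lemma converts the envelope condition into one truncation that works for all seminorms.

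**Lemma C.2 (Truncation).** *On an enlarged probability space there are independent $\tau$-sub-Gaussian vectors $X_i'$, with $\tau=C\sqrt\ell\,\delta\ge3\delta$, such that $S'=\sum_iX_i'$ satisfies*
$$(\mathrm E\|S-S'\|^2)^{1/2}\le3\delta w\qquad\text{for every seminorm.}$$

*Proof.* Choose $r$ with $\sum_i\mathrm P\{|X_i|>r\}\le1/8$. Let $\Theta$ consist of the tuples of measurable functions $\theta_i:\mathbb R^d\to[0,1]$ that vanish for $|x|>r$ and satisfy $\sum_i\mathrm E[1-\theta_i(X_i)]\le1/2$. This set is convex and weak-* compact in the product of the corresponding $L_\infty$ spaces.

For a finitely supported probability measure $\nu$ on $\mathbb R^d$ and a constant $b$, define
$$h_\nu(x)=\int e^{-|u|^2/2}\cosh\langle u,x\rangle\,\nu(du),\qquad 
\Psi(\theta,\nu)=\sum_i\mathrm E\Big[\theta_i(X_i)\,h_\nu\Big(\frac{X_i}{b\delta}\Big)\Big].$$
The function $h_\nu$ is convex and even, with $h_\nu(0)\le1$ and $\mathrm Eh_\nu(Z)=1$. Hence $\{h_\nu\le2\}$ is the unit ball of a seminorm $\|\cdot\|_\nu$ and has Gaussian measure at least $1/2$. By Lemma B.1, this seminorm has $w\le C$.

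For a sufficiently large absolute constant $b$, the definition of $\delta$ gives $\mathrm P\{\max_i\|X_i\|_\nu>b\delta\}\le1/4$. By independence,
$$\sum_i\mathrm P\{\|X_i\|_\nu>b\delta\}\le\log(4/3)<3/8.$$
The functions $\theta_i(x)=\mathbf 1\{\|x\|_\nu\le b\delta,\ |x|\le r\}$ therefore belong to $\Theta$ and satisfy $\Psi(\theta,\nu)\le2n$.

The map $\Psi$ is affine in each argument and weak-* continuous in $\theta$. By the minimax theorem (Fan, 1953), one $\theta\in\Theta$ satisfies $\Psi(\theta,\nu)\le2n$ for all $\nu$.

Let $A_i=\{U_i\le\theta_i(X_i)\}$, where the $U_i$ are independent uniform variables. Then $\sum_i\mathrm P(A_i^c)\le1/2$. Taking $\nu$ to be the point mass at $tv$, with $|v|=1$, gives
$$\mathrm P\{A_i,\ |\langle v,X_i\rangle|\ge b\delta t\}\le4ne^{-t^2/2}.$$
Thus $X_i'=X_i\mathbf 1_{A_i}-\mathrm E[X_i\mathbf 1_{A_i}]$ is $C\sqrt\ell\,\delta$-sub-Gaussian.

Finally, fix a seminorm and let $\eta_i=\|X_i\|\mathbf 1_{A_i^c}$. On the event that exactly one $A_i^c$ occurs, $\max_j\eta_j=\eta_i$. Hence
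$$\delta^2w^2\ge\mathrm E\max_i\eta_i^2\ge\sum_i\mathrm E\eta_i^2\prod_{j\ne i}\mathrm P(A_j)\ge\frac12\sum_i\mathrm E\eta_i^2 .$$
Cauchy–Schwarz gives $\sum_i\mathrm E\eta_i\le\delta w$, and independence gives $\mathrm E(\sum_i\eta_i)^2\le3\delta^2w^2$. Since $\|S-S'\|\le\sum_i(\eta_i+\mathrm E\eta_i)$, the claim follows. ∎

The second lemma absorbs a group of summands into a larger Gaussian vector.

**Lemma C.3 (Absorption).** *Let $Y_1,\dots,Y_k\le_{\rm cx}\sigma Z/2$ be independent and finitely supported, and put $B=\sum_j\operatorname{Cov}(Y_j)$. If $A\succeq2k\sigma^2I$ and $Z_A$ is independent of the $Y_j$, then*
$$D\Big(Z_A+\sum_jY_j,\ Z_{A+B}\Big)\le C\sigma\sqrt{\log(ed)}.$$

*Proof.* Assume $\sigma=1$. Let $T_j$ be the random map of Lemma C.1 for $Y_j$. Let $\beta^1,\dots,\beta^k$ be independent Brownian motions, independent of the $Y_j$. The vectors $G_j=T_j(\beta_1^j)$ are independent and standard Gaussian. Itô's formula gives
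$$G_j=Y_j+\int_0^1\Gamma_t^j\,d\beta_t^j,\qquad \Gamma_t^j=\mathrm E[\nabla T_j(\beta_1^j)\mid Y_j,\beta_t^j],\qquad 0\preceq\Gamma_t^j\preceq I .$$
Let $M$ be the sum of the stochastic integrals, and let $V=\sum_j\int_0^1(\Gamma_t^j)^2dt$. The summands of $V$ are independent and lie between $0$ and $I$. By the Itô isometry, $\mathrm EV=kI-B$.

Take $W\sim N(0,I)$ independent of everything else, and put $U=M+(A-V)^{1/2}W$. Since $V$ is bounded, the exponential martingale gives
$$\mathrm E[e^{i\langle u,U\rangle}\mid Y_1,\dots,Y_k]
=e^{-\langle u,Au\rangle/2}\,\mathrm E[e^{i\langle u,M\rangle+\langle u,Vu\rangle/2}\mid Y_1,\dots,Y_k]=e^{-\langle u,Au\rangle/2}.$$
So $U\sim N(0,A)$ is independent of the $Y_j$, and
$$U+\sum_jY_j=\sum_jG_j+(A-V)^{1/2}W .$$

Couple this vector with $\sum_jG_j+(A-\mathrm EV)^{1/2}W$, which has law $N(0,A+B)$. The difference is $HW$, where $H=(A-V)^{1/2}-(A-\mathrm EV)^{1/2}$ is independent of $W$. Both matrices under the square roots dominate $kI$, so $\|H\|_{op}\le\|V-\mathrm EV\|_{op}/(2\sqrt k)$. Lemmas B.1 and B.6(3) now give
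$$\mathrm E\|HW\|^2\le w^2\,\mathrm E\|H\|_{op}^2\le C\log(ed)\,w^2 .\qquad∎$$

*Proof of Theorem 1.* **The lower bound.** Let $S^{(k)}=X_1+\dots+X_k$. Doob's inequality gives
$$\mathrm E\max_i\|X_i\|^2\le4\,\mathrm E\max_k\|S^{(k)}\|^2\le16\,\mathrm E\|S\|^2\le16(1+\varepsilon)^2w^2 .$$

**Step 1: Truncation.** Take $S'$ and $\tau$ from Lemma C.2, and let $\Sigma'=\operatorname{Cov}(S')$. The seminorms $|\langle u,\cdot\rangle|$ show that $\|\Sigma'^{1/2}-I\|_{op}\le3\delta$.

If $32\tau^2L>1$, Theorem 2 gives $(\mathrm E\|S'\|^2)^{1/2}\le C\ell\tau\sqrt L\,w$. Any coupling then satisfies the asserted bound. Otherwise $\frac12I\preceq\Sigma'\preceq2I$, and we put
$$N=\big\lfloor(32\tau^2L)^{-1}\big\rfloor .$$
Then $1\le N\le n$ and $N^{-1/2}\le8\tau\sqrt L$.

**Step 2: Blocks with comparable covariances.** Assign each index independently and uniformly to one of $N$ blocks. Apply Lemma B.6(2) to the covariance of a block divided by $\tau^2$, with $\mu=(2N\tau^2)^{-1}\ge16L$. Since $2Nde^{-2L}<1$, there is a deterministic partition whose block sums $S_1',\dots,S_N'$ satisfy
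$$\frac1{4N}I\preceq\operatorname{Cov}(S_j')\preceq\frac4NI .$$

**Step 3: Each block is dominated at its own scale.** By Theorem 2,
$$S_j'\le_{\rm cx}\Xi:=C\ell N^{-1/2}(1+\mathcal E/L)^{1/2}Z .$$
Use Strassen's theorem to realize $(\mathcal E,Z)$ with $\mathrm E[\Xi\mid S_j']=S_j'$. Put $Y_j^0=\mathrm E[\Xi\mathbf 1\{\mathcal E\le aL\}\mid S_j']$. For a sufficiently large absolute constant $a$,
$$\mathrm E|S_j'-Y_j^0|^2\le C\ell^2N^{-1}d\,(2+a)e^{-aL}\le\frac1{64Nn}.$$
Let $Y_j$ be the conditional expectation of $Y_j^0$ on a sufficiently fine finite partition of the range of $S_j'$. Each $Y_j$ is a centered, finitely valued function of $S_j'$. With $\sigma=C\ell N^{-1/2}$ for a larger constant $C$,
$$Y_j\le_{\rm cx}\frac\sigma2Z,\qquad \mathrm E|S_j'-Y_j|^2\le\frac1{16Nn},\qquad \operatorname{Cov}(Y_j)\succeq\frac1{16N}I .$$
The third bound follows from the second and Step 2. By independence, $D(S',\sum_jY_j)\le n^{-1/2}\le\delta$.

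**Step 4: Absorbing the blocks.** Put $q=32N\sigma^2$, so that $1\le q\le C\ell^2$, and
$$A_j=2\sigma^2I+\sum_{i\le j}\operatorname{Cov}(Y_i)\succeq2\sigma^2(1+j/q)I .$$
Define $j_0=0$ and $j_{s+1}=\min\{N,\ j_s+1+\lfloor j_s/q\rfloor\}$. We have $j_1=1$, and the sequence grows by a factor of at least $1+1/q$ until it reaches $N$. This takes at most $2+2q\log N\le C\ell^3$ steps.

Let $U_s=Z_{A_{j_s}}+\sum_{j>j_s}Y_j$, with independent summands. Then $D(\sum_jY_j,U_0)\le\sqrt2\,\sigma$. Since $A_{j_s}\succeq2\sigma^2(j_{s+1}-j_s)I$, Lemma C.3 gives $D(U_s,U_{s+1})\le C\sigma\sqrt L$. Adding all errors,
$$\eta:=D(S,Z_{A_N})\le4\delta+C\ell^3\sigma\sqrt L\le C\ell^4L\tau\le C\ell^5L\delta .$$
The seminorms $|\langle u,\cdot\rangle|$ show that $\|A_N^{1/2}-I\|_{op}\le\eta$. Thus $D(Z_{A_N},Z)\le\eta$ by Lemma B.1, and $\varepsilon\le2\eta$. ∎

### C.3 Proof of Corollary 3

Append $m$ independent $N(0,Q)$ summands. The new sum has covariance $\Sigma+mQ$. By Lemma B.1, the expected maximum of the squared seminorms of all summands is at most
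$$C\ell w_Q^2\le C(\ell/m)\,w_{\Sigma+mQ}^2.$$
Theorem 1 therefore couples $S+Z_{mQ}$ with $Z_{\Sigma+mQ}$, with error at most $C\ell^6Lm^{-1/2}(w_\Sigma+\sqrt m\,w_Q)$.

Write $Z_{\Sigma+mQ}=Z_\Sigma+Z'_{mQ}$. Removing the two added Gaussian vectors costs at most $2\sqrt m\,w_Q$, which proves the first claim. The hypothesis implies $\Sigma\preceq nQ$, so $w_\Sigma\le\sqrt n\,w_Q$. For the second claim take $m=\lceil w_\Sigma/w_Q\rceil\vee1$. The case $w_Q=0$ is trivial. ∎

## Appendix D. Proofs of the results in Section 3

*Proof of Theorem 4.* Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of the range of $\Pi$. Every seminorm on $\mathbb R^m$ is an increasing limit of maxima of finitely many absolute linear forms. Hence the vectors $n^{-1/2}(\varphi_k(X_i))_{k\le m}$ have envelope ratio at most $\delta_n$.

Couple their sum to a standard Gaussian vector by Theorem 1. Use this vector to define $G_P$ on the range of $\Pi$, and extend $G_P$ independently to the orthogonal complement. Since $w(\Pi\mathcal F)\le w(\mathcal F)$,
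$$\big(\mathrm E\|\mathbb G_n-G_P\|_{\Pi\mathcal F}^2\big)^{1/2}\le C\ell^5\log(enm)\,\delta_nw(\mathcal F).$$

Next let $\mathcal G\subset\mathcal F^\perp$ be finite, and apply Lemma C.2 in orthonormal coordinates for its span. The truncated sum is $C\sqrt{n\ell}\,\delta_n$-sub-Gaussian. By Lemma B.2,
$$(\mathrm E\|\mathbb G_n\|_{\mathcal G}^2)^{1/2}\le C\sqrt{n\ell}\,\delta_nw(\mathcal G).$$
Monotone convergence extends this to $\mathcal F^\perp$. The Gaussian remainder contributes $w(\mathcal F^\perp)\le\sqrt n\,\delta_nw(\mathcal F^\perp)$. Add the three bounds. ∎

*Proof of Theorem 5.* For real random variables $U,V$ and $t>0$,
$$\sup_s|\mathrm P\{U\le s\}-\mathrm P\{V\le s\}|\le\sup_s\mathrm P\{s\le V\le s+t\}+t^{-2}\mathrm E(U-V)^2 .\tag{3}$$
Together with Theorem 4, this proves the first claim.

For the second claim we couple two bootstrap replicates at once. Regard $(X_i,\xi_i,\xi_i')$ as the observations, where the $\xi_i'$ are further independent standard normal variables. Consider the class $\{\xi f\}_{f\in\mathcal F}\cup\{\xi'f\}_{f\in\mathcal F}$. Its closed span consists of the functions $\xi g+\xi'g'$ with $g,g'\in\mathcal V$. Its Gaussian process is $G_P(g)+G_P'(g')$, where $G_P'$ is an independent copy of $G_P$.

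Take a finite class $\mathcal H$ in this span, with component classes $\mathcal G$ and $\mathcal G'$. Its envelope is at most $|\xi|F_{\mathcal G}+|\xi'|F_{\mathcal G'}$. Jensen's inequality gives $w(\mathcal G)\vee w(\mathcal G')\le w(\mathcal H)$. Since $\mathrm E\max_i\xi_i^2\le C\ell$, the new envelope ratio is at most $C\sqrt\ell\,\delta_n$.

Apply Theorem 4 with the projection $\Pi$ in each component. It couples the two processes $n^{-1/2}\sum_i\xi_if(X_i)$ and $n^{-1/2}\sum_i\xi_i'f(X_i)$ to $G_P$ and $G_P'$, with $L_2$ error $C\sqrt\ell\,e_n$. Empirical centering changes the first process by $\bar\xi\,\mathbb G_n$, where $\bar\xi=n^{-1}\sum_i\xi_i$, and the second likewise. These terms have $L_2$ size at most $n^{-1/2}(w(\mathcal F)+Ce_n)\le Ce_n$.

Let $H$ be the distribution function of $\|G_P\|_{\mathcal F}$, and let $H^*$ be the conditional distribution function of $\|\mathbb G_n^*\|_{\mathcal F}$. Apply (3) to one replicate and to the maximum of the two replicates. This gives
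$$|\mathrm EH^*(s)-H(s)|\le Cr_n,\qquad |\mathrm EH^*(s)^2-H(s)^2|\le Cr_n .$$
Hence $\mathrm E(H^*(s)-H(s))^2\le Cr_n$ for all $s$, and the same holds for left limits. Evaluating at the $j/k$-quantiles of $H$, $1\le j<k$, and using monotonicity,
$$\mathrm E\sup_s|H^*(s)-H(s)|\le1/k+C\sqrt{kr_n}.$$
Since $r_n\le1$, the choice $k=\lceil r_n^{-1/3}\rceil$ and the first claim finish the proof. ∎

## Appendix E. Proofs of the results in Section 4

We use the following consequence of Lemmas B.1 and B.2. If $\|\langle u,U\rangle\|_{L_q}\le\tau\sqrt q\,|u|$ for all $u$ and $q\ge2$, then $U$ times an independent sign is $C\tau$-sub-Gaussian. Hence copies $U_1,\dots,U_n$ of $U$ satisfy
$$\mathrm E\max_i\|U_i\|^2\le C\ell\tau^2w_I^2 .\tag{4}$$

*Proof of Proposition 6.* Minkowski's inequality gives $\||X|\|_{L_q}\le Kq^{1/\alpha}\sqrt d$. With $r=eK(2L)^{1/\alpha}\sqrt d$, we obtain $\mathrm P\{|X|>r\}\le(nd)^{-2}$. By Lemma B.1 and Cauchy–Schwarz,
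$$\mathrm E\max_i\|X_i\|^2\mathbf 1\{|X_i|>r\}\le nw_I^2\,\mathrm E|X|^2\mathbf 1\{|X|>r\}\le C_\alpha K^2w_I^2 .$$
For $U=X\mathbf 1\{|X|\le r\}$ and $|u|=1$,
$$\|\langle u,U\rangle\|_{L_q}\le\min\{Kq^{1/\alpha},r\}\le\sqrt q\,K^{\alpha/2}r^{1-\alpha/2}.$$
Now (4) gives the bound on $\delta_n$, and Theorem 1 gives the bound on $\varepsilon_n$.

For the lower bound, let $X=y_1\otimes\dots\otimes y_p$, where the $y_j$ are independent and uniform on $\{-1,1\}^k$. This vector is centered and isotropic. Iterating Khintchine's inequality gives $\|\langle u,X\rangle\|_{L_q}\le q^{p/2}|u|$. Put
$$\|x\|=\max_{s_1,\dots,s_p\in\{-1,1\}^k}\langle x,s_1\otimes\dots\otimes s_p\rangle .$$
Then $\|X\|=d$ and $w_I\le C\sqrt{pkd}$, so $\delta_n\ge c\sqrt{d/(pkn)}$. Since $k=d^{\alpha/2}$, the lower bound of Theorem 1 completes the proof. ∎

*Proof of Proposition 7.* Minkowski's inequality gives $\||AY|\|_{L_q}\le K\sqrt q\,|A|$ for every matrix $A$. With $r=2eK\sqrt{Lk}$, it follows that $\mathrm P\{|Y|>r\}\le(nk)^{-4}$ and $n\mathrm E|Y|^4\mathbf 1\{|Y|>r\}\le CK^4$.

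The matrix $U=YY^\top\mathbf 1\{|Y|\le r\}$ satisfies $|\langle A,U\rangle|\le r|AY|$, so (4) applies with $\tau=Kr$. Lemma B.1 bounds both the remaining part of $YY^\top$ and the centering matrix, whose Frobenius norm is $\sqrt k$. Altogether,
$$\mathrm E\max_i\|Y_iY_i^\top-I\|^2\le CK^4L^2k\,w_{\mathrm{Id}}^2 ,$$
which is the first claim. Under the variance assumption, $w_{\mathrm{Id}}\le w_\Sigma/\kappa$, and Theorem 1 gives the second.

For Gaussian $Y$ and the spectral norm, $\mathrm E\|YY^\top-I\|_{op}\ge ck$ and $w_\Sigma\le C\sqrt k$. Hence $\delta_n\ge c\sqrt{k/n}$, and Theorem 1 gives the last claim. ∎

## References

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

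Chernozhukov, V., Chetverikov, D. and Kato, K. (2014a). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014b). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Courtade, T., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55.

Dadush, D., Garg, S., Lovett, S. and Nikolov, A. (2019). Towards a constructive version of Banaszczyk's vector balancing theorem. *Theory Comput.* 15.

Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. *Lecture Notes in Math.* 2116.

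Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.

Fang, X., Su, Z.-Y., Wang, J. and Wang, X. (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

Giessing, A. (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.

Hua, D., Song, A. and Tudose, S. (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Ling, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

Lopes, M. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

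Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.

*A quantitative reverse Hargé inequality and applications in convex geometry.* Preprint, arXiv:2612.43060.
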